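\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\Dist}[1]{\mathit{Dist}(#1)}
\newcommand{\ExpRew}[2]{\mathsf{ExpRew}^{#2}(#1)}
\newcommand{\MinExpRew}[1]{\mathsf{MinExpRew}(#1)}
\newcommand{\setObs}[1]{\langle #1\rangle}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}

\begin{document}
\title{Can a blind agent make a coin fair?\\
A short undecidability proof for optimal observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short undecidability proof for optimal observability}
\institute{}
\maketitle

\begin{abstract}
The optimal observability problem asks whether a Markov decision process can be
equipped with at most $B$ observations so that its minimal expected reward,
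taken over randomized strategies with unrestricted memory, is at most $\tau$.
Konsta, Lluch Lafuente and Matheja derived its undecidability from that of
policy existence for partially observable Markov decision processes (POMDPs).
We give a short proof that uses no earlier result on POMDPs or probabilistic
automata. It rests on the fact that two independent tosses of a coin agree with
probability at least $1/2$, with equality exactly when the coin is fair.
The only undecidability result we assume is that of the halting problem.
The instances have $16$ states, $B=1$ and $\tau=1/2$. A small extension covers
every fixed budget $B\geq 1$ and every fixed rational threshold $\tau>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a partially observable Markov decision process (POMDP)~\cite{kaelbling}, an
agent acts on observations that may not determine the state of the system.
Konsta, Lluch Lafuente and Matheja~\cite{konsta} asked how a designer with a
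limited budget should choose those observations. Their main theorem says that no
algorithm answers this question in general. We present an elementary reason why.

Consider the following game. Two identical coins are spinning, and an agent who
cannot see them performs one action after another. Each action gives each coin
some chance of landing heads and some chance of landing tails. The agent pays
$1$ if the coins end up showing the same side. If its action sequence gives each
coin an overall probability $p$ of heads, it expects to pay
\[
  p^2+(1-p)^2 ~=~ \tfrac12+2\,\bigl(p-\tfrac12\bigr)^2 .
\]
To pay no more than $1/2$, the agent must make the coin exactly fair. We will
design a four-state coin that is fair precisely when the action sequence solves
a given instance of the infinite Post correspondence problem.

\smallskip
\noindent\textbf{The problem.}
An instance of the \emph{optimal observability problem} (\textbf{OOP}) consists
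of a Markov decision process (MDP), a budget $B$ and a threshold $\tau$. One has
to divide the non-goal states into at most $B$ classes so that an agent who sees
only the classes has minimal expected reward at most $\tau$. Rewards thus act as
costs. For $B=1$ there is nothing to choose, and the agent is blind as in our
game.

\smallskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We reprove the undecidability of the \textbf{OOP}~\cite[Theorem~1]{konsta}
  in Section~\ref{sec:undecidability}, using MDPs with $16$ states, $B=1$ and
  $\tau=1/2$. The classical fact about the Post correspondence problem that we
  start from is derived from the halting problem in Appendix~\ref{app:pcp}.
\item We show in Section~\ref{sec:fixed} that the problem remains undecidable
  for each fixed $B\geq1$ and each fixed rational $\tau>0$, on MDPs with $B+16$
  states. The first result does not depend on this extension.
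\end{enumerate}
In both results, the set of actions is part of the input and strategies have
unrestricted memory. We do not revisit the decidability results
of~\cite{konsta} for positional strategies.

\smallskip
\noindent\textbf{Related Work.}
The only earlier proof of the theorem that we know is the one in~\cite{konsta};
the follow-up paper~\cite{zvizdenco} quotes the result from there. That proof
starts from an arbitrary POMDP, adds states and tags the actions to force the
original observation function, and translates strategies in both directions. It
then invokes the undecidability of policy existence, due to Madani, Hanks and
Condon~\cite{madani}. Their theorem in turn builds on Condon and Lipton's
simulation of two-counter machines by probabilistic automata~\cite{condon},
which involves an equality checker and two levels of probability amplification.
Our proof replaces this whole chain. Choosing $B=1$ removes the need to force
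an observation function, and the coin replaces the rest.

The ingredients of the coin come from the theory of probabilistic automata, for
which Rote~\cite{rote} gives self-contained proofs and a careful history.
Reading a word as the digits of a probability goes back to Rabin~\cite{rabin},
who credits Moore. Nasu and Honda~\cite{nasu} applied this to the Post
correspondence problem. Avoiding the digit $0$, and testing equality through a
square computed by product automata, are ideas taken from their proof. Closest
to our argument is the work on isolated cutpoints by Bertoni, Mauri and
Torelli~\cite{bertoni} and by Blondel and Canterini~\cite{blondel}. There, the
distance of an acceptance probability from the cutpoint measures the difference
of two encoded words, and~\cite{blondel} starts from the infinite correspondence
problem, as we do. Our coin is a variant of these automata that reads the most
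significant digit first and stops on its own.

Chatterjee, Henzinger and Tracol~\cite[Section~3.3]{chatterjee} already use a
squared difference for automata on infinite words that are absorbed almost
surely. They reduce from the finite correspondence problem, which calls for an
end marker, a lower bound on the error of non-solutions, and a further automaton
that pays a small bonus. Their construction concerns the strict comparison of
the optimum with a threshold, whereas the \textbf{OOP} asks for the non-strict
one. The latter could be approached through the value~$1$ problem of Gimbert and
Oualhadj~\cite{gimbert}, at the price of another amplification argument. What we
add is the observation that infinite solutions and a self-stopping coin together
make all of these devices unnecessary.

\section{Preliminaries}\label{sec:prelim}

We work with the definitions of~\cite{konsta}, which we recall in
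Sections~\ref{sec:mdp} and~\ref{sec:pomdp}.

\smallskip
\noindent\textit{Notation.}
For a finite set $X$, we write $\Dist{X}$ for the probability distributions on
$X$, $X^+$ for the non-empty finite words over $X$, and $X^\omega$ for the
infinite ones. Given a base $b\geq2$, the \emph{value} of a finite or infinite
digit string $z=z_1z_2\ldots$ is $[z]=\sum_i z_i\,b^{-i}$. If $z$ is finite and
has length $|z|$, then
\begin{equation}\label{eq:digits}
  [z]+b^{-|z|}\leq 1
  \qquad\text{and}\qquad
  [zz']=[z]+b^{-|z|}\,[z'] .
\end{equation}
Two different infinite digit strings can have the same value only if one of them
ends in $000\ldots$. So an infinite string of non-zero digits is determined by
its value.

\subsection{Markov Decision Processes (MDPs)}\label{sec:mdp}

\begin{definition}[MDPs]
An \emph{MDP} $M=(S,I,G,\Act,P,\rew)$ has finite sets $S$ of states and $\Act$
of actions, initial states $I\subseteq S$, goal states $G\subseteq S$,
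transition probabilities $P\colon S\times\Act\to\Dist{S}$, and rewards
$\rew\colon S\to\mathbb{R}_{\geq0}$.
\end{definition}
A \emph{path fragment} is a sequence $s_0\,a_1\,s_1\ldots a_n\,s_n$ with
$P(s_{i-1},a_i)(s_i)>0$ for $1\leq i\leq n$. A \emph{strategy} is a map
$\sigma\colon S^+\to\Dist{\Act}$. A run under $\sigma$ begins in a uniformly
random state of $I$. After visiting $s_0\ldots s_n$, it draws an action $a$ from
$\sigma(s_0\ldots s_n)$ and then the next state from $P(s_n,a)$. It stops at the
first goal state. Its reward is the sum of $\rew$ along the run, the last state
included. We write $\ExpRew{M}{\sigma}$ for the expectation of this sum if the
run stops almost surely, and set $\ExpRew{M}{\sigma}=\infty$ otherwise.

\subsection{Partially Observable Markov Decision Processes}\label{sec:pomdp}

\begin{definition}[POMDPs]
An \emph{observation function} for $M$ is a map
$\obs\colon S\to O\uplus\{\checkmark\}$, with $O$ finite, that sends exactly the
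goal states to $\checkmark$. Together, $M$ and $\obs$ form the \emph{POMDP}
$M\setObs{\obs}$.
\end{definition}
Two path fragments \emph{look alike} if they become equal when each state is
replaced by its observation. A strategy is \emph{observation-based} if it takes
the same value on the state sequences of any two fragments that look alike. The
\emph{minimal expected reward} is
\[
  \MinExpRew{M\setObs{\obs}} ~=~
  \inf\,\{\,\ExpRew{M}{\sigma} \mid \sigma \text{ is observation-based}\,\}.
\]

\section{The Optimal Observability Problem}\label{sec:oop}

\subsection{Problem Statement}

\begin{definition}[Optimal Observability Problem~\cite{konsta}]
The input is an MDP $M$, an integer $B\geq1$ and a rational $\tau\geq0$. The
question is whether $\MinExpRew{M\setObs{\obs}}\leq\tau$ holds for some
observation function $\obs\colon S\to O\uplus\{\checkmark\}$ with $|O|\leq B$.
\end{definition}
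All MDPs constructed below have rational probabilities and rewards.

\subsection{Undecidability}\label{sec:undecidability}

\begin{theorem}[Undecidability]\label{th:main}
No algorithm decides the \textnormal{\textbf{OOP}}. This holds already for
$B=1$, $\tau=1/2$, and MDPs with $16$ states and rewards in $\{0,1\}$.
\end{theorem}
We reduce from a classical problem about words.

\begin{definition}[Infinite Post Correspondence Problem ($\omega$-PCP)]
The input is a finite non-empty set $A$ and, for each $a\in A$, a pair
$(u_a,v_a)$ of non-empty words over a finite alphabet $\Sigma$. For a finite or
infinite word $w=a_1a_2\ldots$ over $A$, put $u(w)=u_{a_1}u_{a_2}\ldots$ and
$v(w)=v_{a_1}v_{a_2}\ldots$. The question is whether there is a \emph{solution},
that is, a word $w\in A^\omega$ with $u(w)=v(w)$.
\end{definition}

\begin{proposition}[Ruohonen~\cite{ruohonen}]\label{prop:pcp}
The $\omega$-PCP is undecidable.
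\end{proposition}
Appendix~\ref{app:pcp} contains a full proof of the proposition.

\begin{proof}[of Theorem~\ref{th:main}]
Take an $\omega$-PCP instance, and choose a base $b$ large enough to regard the
letters of $\Sigma$ as distinct non-zero digits.

\paragraph{Construction of $M$.}
A \emph{coin} has the states $Q=\{\sU,\sV,\sH,\sT\}$. In $\sH$ (heads) and $\sT$
(tails) it has \emph{landed} and never moves again. In $\sU$ and $\sV$, an
action $a\in A$ moves it with the following probabilities, which are well
defined by~\eqref{eq:digits}:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|@{\quad}c@{\qquad}c@{\qquad}c}
  & \text{stay} & \text{go to }\sH & \text{go to }\sT \\ \hline
  \text{from }\sU~ & b^{-|u_a|} & [u_a] & \text{the rest} \\
  \text{from }\sV~ & b^{-|v_a|} & \text{the rest} & [v_a]
\end{array}
\]
The MDP $M$ consists of two coins that receive the same action and move
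independently:
\[
  S=Q^2, \qquad I=\{\sU,\sV\}^2, \qquad G=\{\sH,\sT\}^2, \qquad \Act=A .
\]
The states $(\sH,\sH)$ and $(\sT,\sT)$ have reward $1$, and all others have
reward $0$. This MDP is computable from the instance.

\paragraph{The reward of an action sequence.}
Fix $w=a_1a_2\ldots\in A^\omega$ and let $d(w)=[u(w)]-[v(w)]$. A coin lands
almost surely, since it stays in $\sU$ or $\sV$ with probability at most $1/2$
per step. By~\eqref{eq:digits}, a coin started in $\sU$ lands heads with
probability
\[
  \sum_{n\geq1} b^{-|u_{a_1}\ldots u_{a_{n-1}}|}\,[u_{a_n}] ~=~ [u(w)] .
\]
In the same way, a coin started in $\sV$ lands tails with probability $[v(w)]$.
The two coins of $M$ start independently and uniformly in $\{\sU,\sV\}$, so they
independently land heads with probability $(1+d(w))/2$. The expected reward is
the probability that they agree:
\begin{equation}\label{eq:square}
  \Bigl(\frac{1+d(w)}{2}\Bigr)^{2}+\Bigl(\frac{1-d(w)}{2}\Bigr)^{2}
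  ~=~ \frac12+\frac{d(w)^2}{2}.
\end{equation}

\paragraph{Strategies are random action sequences.}
With $B=1$, the only observation function $\obs$, up to renaming, gives all
non-goal states the same observation. Every goal-free path fragment then looks
like the fragment that takes the same actions while staying in $(\sU,\sU)$.
Until the run stops, an observation-based strategy therefore draws its $n$-th
action from a distribution that depends on $n$ alone. We may draw all of these
actions before the run begins, so the expected reward is an average
of~\eqref{eq:square} over a random $w$. Conversely, playing a fixed $w$ is an
observation-based strategy. Hence
\[
  \MinExpRew{M\setObs{\obs}} ~=~ \frac12+\frac12\,\inf_{w\in A^\omega} d(w)^2 .
\]

\paragraph{Correctness.}
Changing $w$ after its $n$-th letter changes $d(w)$ by at most $2b^{-n}$,
because all $u_a$ and $v_a$ are non-empty. So $d$ is continuous on the compact
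space $A^\omega$, and the infimum is attained. As $\Sigma$ contains no zero
digit, we conclude that
\[
  \MinExpRew{M\setObs{\obs}}\leq\tfrac12
  \iff \exists w\colon d(w)=0
  \iff \exists w\colon u(w)=v(w).
\]
The theorem follows from Proposition~\ref{prop:pcp}. \qed
\end{proof}

\begin{example}
Let $b=10$ and $A=\{\alpha,\beta\}$, with $(u_\alpha,v_\alpha)=(1,12)$ and
$(u_\beta,v_\beta)=(21,12)$. Always playing $\alpha$ gives
$d=0.1111\ldots-0.1212\ldots=-1/99$, so the expected reward slightly exceeds
$1/2$. For $w=\alpha\beta\beta\beta\ldots$, both $u(w)$ and $v(w)$ equal
$1212\ldots$. The coin is then fair, and the expected reward is exactly $1/2$.
\end{example}

\begin{remark}
The infimum is attained by a deterministic strategy. Theorem~\ref{th:main}
therefore also holds if only deterministic strategies are allowed, or if one
asks for a single strategy with expected reward at most $\tau$.
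\end{remark}

\section{Optimal Observability for Fixed Budgets}\label{sec:fixed}

Undecidability is not peculiar to the budget $1$. To use up a larger budget, we
borrow an idea from the reduction in~\cite{konsta}: extra initial states in
which every wrong action leads to a sink.

\begin{theorem}\label{th:fixed}
For each fixed integer $B\geq1$ and each fixed rational $\tau>0$, the
\textnormal{\textbf{OOP}} is undecidable on MDPs with $B+16$ states.
\end{theorem}

\begin{proof}
It suffices to treat $\tau=1/2$, since we can afterwards multiply all rewards by
$2\tau$. Let $N$ be the set of the twelve non-goal states of the MDP $M$ above.
We obtain $M'$ by adding non-goal states $t_1,\ldots,t_{B-1},s_\infty$ with
reward $0$ and new actions $\gamma_1,\ldots,\gamma_{B-1}$. In $t_i$, the action
$\gamma_i$ leads to $(\sH,\sH)$ or $(\sH,\sT)$ with probability $1/2$ each.
Every other new pair of a state and an action leads to $s_\infty$, so no goal is
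reachable from $s_\infty$. The initial states of $M'$ are the $B+11$ elements of
$N\cup\{t_1,\ldots,t_{B-1}\}$.

A strategy with finite expected reward must begin with $\gamma_i$ in $t_i$, and
with an action from $A$ in each state of $N$. For it to be observation-based,
the $t_i$ need $B-1$ distinct observations, none of which occurs on $N$. Within
the budget, this leaves a single observation for all of $N$. Observation
functions of this form exist; let $\obs$ be any of them.

On runs that start in $N$, a strategy with finite expected reward uses only
actions from $A$. If it is observation-based, it amounts on these runs to a
random $w\in A^\omega$, exactly as before. Conversely, each $w$ is realized by
the observation-based strategy that plays $\gamma_i$ on seeing $\obs(t_i)$ and
follows $w$ otherwise. For a fixed $w$, we add up the expected rewards from all
initial states:
\begin{itemize}
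\item The four states in $\{\sU,\sV\}^2$ contribute $2+2d(w)^2$ in total,
  by~\eqref{eq:square}.
\item In the other eight states of $N$, exactly one coin has landed. Turning
  that coin over groups them into four pairs, and each pair contributes $1$.
\item Each $t_i$ contributes $1/2$.
\end{itemize}
Dividing by $B+11$ gives
\[
  \MinExpRew{M'\setObs{\obs}}
  ~=~ \frac12+\frac{2}{B+11}\,\min_{w\in A^\omega} d(w)^2 ,
\]
which is at most $1/2$ exactly when the $\omega$-PCP instance has a solution.
\qed
\end{proof}

\section{Conclusion and Future Work}

The \textbf{OOP} is undecidable because it can express whether a blind agent is
able to make a four-state coin fair. The argument gives undecidability for every
fixed budget and every fixed positive rational threshold, with a number of
states that depends only on the budget. We have kept the construction simple
rather than small. It would be interesting to find the least numbers of states
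and actions for which the problem is undecidable.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:pcp}}\label{app:pcp}

This is the textbook encoding of computation
histories~\cite[Section~5.2]{sipser}, combined with the folklore device of two
alternating alphabets.

Consider a deterministic Turing machine with a right-infinite tape, blank symbol
$\square$ and partial transition function $\delta$. It starts in state $q_0$ on
the first cell of a blank tape, never tries to move left from that cell, and
halts when $\delta$ is undefined. The halting problem for such machines is
undecidable. We construct an $\omega$-PCP instance that has a solution if and
only if the machine runs forever.

\paragraph{Configurations.}
If the machine makes at least $t$ steps, let $C_t$ list the first $t+1$ tape
cells after step $t$, with the state inserted before the scanned cell and a
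marker $\#$ at the end. Thus $C_0=q_0\,\square\,\#$. Consider the following
rules, where $c,c',e$ range over tape symbols:
\begin{align*}
  c &\to c, & q\,c &\to c'\,q' &&\text{if } \delta(q,c)=(q',c',\mathit{right}),\\
  \# &\to \square\,\#, & e\,q\,c &\to q'\,e\,c' &&\text{if } \delta(q,c)=(q',c',\mathit{left}).
\end{align*}
If we cut $C_t$ into left-hand sides, the state symbol must be covered by the
rule for the next transition, and each remaining symbol by a one-letter rule.
Hence:
\begin{itemize}
\item[($*$)] $C_t$ can be cut into left-hand sides if and only if the machine
  makes another step. In that case, the corresponding right-hand sides spell
  $C_{t+1}$.
\end{itemize}

\paragraph{The instance.}
Let $\Sigma$ consist of two disjoint copies, numbered $0$ and $1$, of the
symbols above, and a new letter $\triangleright$. Write $z^{(t)}$ for the word
$z$ in copy $t \bmod 2$, and put $D_t=C_t^{(t)}$. The instance has the
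\emph{start pair} $(\triangleright,\ \triangleright D_0)$ and, for each rule
$\ell\to r$, the pairs $(\ell^{(0)},r^{(1)})$ and $(\ell^{(1)},r^{(0)})$. All of
these words are non-empty.

\paragraph{``$\Longleftarrow$''}
Suppose that the machine runs forever. By ($*$), there are finite words $w_t$
with $u(w_t)=D_t$ and $v(w_t)=D_{t+1}$ for all $t$. The start pair followed by
$w_0w_1w_2\ldots$ spells $\triangleright D_0D_1D_2\ldots$ on both sides, so it
is a solution.

\paragraph{``$\Longrightarrow$''}
Only in the start pair do both words begin with the same letter, so every
solution begins with that pair. Removing it leaves an infinite word $w$ with
$u(w)=D_0\,v(w)$.

Now assume that the machine makes at least $t$ steps and that some infinite $w$
satisfies $u(w)=D_t\,v(w)$. The last letter of $D_t$ is a copy of $\#$, and a
word $u_a$ that contains such a letter contains nothing else. So $w=w'w''$ with
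$u(w')=D_t$. The word $w'$ does not use the start pair, as $\triangleright$ does
not occur in $D_t$. By ($*$), the machine makes another step and
$v(w')=D_{t+1}$. Cancelling $D_t$ yields $u(w'')=D_{t+1}\,v(w'')$. By induction,
the machine runs forever. \qed

\end{document}
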